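# A Short Proof of the Jointree Theorem for Model-Based Diagnosis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Darwiche (1998). Given a jointree for a structured system description, and component consequences in decomposable negation normal form (NNF), one can compute a decomposable NNF that characterizes all diagnoses in $O(\sum_C |C|\,2^{|C\setminus \mathbf{E}|})$ time. Here $C$ ranges over cliques, $\mathbf{E}$ is the set of observed atoms and, as in the original proof, each clique has a bounded number of neighbors and components. Our proof follows a single candidate diagnosis up and down the jointree, and needs no lemmas. It also yields a bound for arbitrary jointrees. We then show that the original bound fails for every algorithm if the assumption on neighbors is dropped. Finally, under the original conditions on costs, we extract the minimal diagnoses using a constant number of linear-time passes per diagnosis.

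## 1. Introduction

This paper revisits the theorem that ties the cost of model-based diagnosis to the structure of a system (Darwiche, 1998, Theorems 9–11). The theorem turns a jointree into a decomposable NNF whose models are the diagnoses of an observation. The size of this NNF is exponential only in the number of unobserved atoms in a clique.

The usual way to prove such a result is to say what every interior node of the NNF means. In the original proof, each node is the consequence of a subsystem. Showing this takes a Decomposition Theorem, a Case-Analysis Theorem, their joint corollary, and an induction that tracks subsystems and projected observations. Further inductions give decomposability and the running time. Later proofs are shorter, but they keep an invariant of this kind and first reshape the tree (Darwiche, 2001; Capelli & Mengel, 2018).

Our proof rests on two observations:

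1. **Interior nodes need no interpretation.** Once a candidate diagnosis is fixed, each node is just true or false. A state of the system that supports the candidate selects true nodes from the leaves to the root. Conversely, true nodes selected from the root to the leaves spell out such a state.

2. **The graph can be written down and counted.** One equation specifies all its nodes and arcs. Decomposability and complexity are read off this equation, so there is no recursion with caching to analyze.

We claim no new algorithm for the main theorem. The graph is Darwiche's, and it has the shape of the arithmetic circuit that Park and Darwiche (2002) embed in a jointree. That instantiations which agree along the edges of a jointree agree globally is also classical (Beeri, Fagin, Maier, & Yannakakis, 1983; Dechter & Pearl, 1989). Our point is that this one fact replaces all the logical machinery above.

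Section 2 fixes the definitions, and Section 3 gives the construction and the main theorem. Section 4 discusses its complexity, and Section 5 treats minimal diagnoses. Section 6 compares our proof with the shortest earlier ones. The proofs are in Appendix A, where the proof of the main theorem comes first and depends on none of the others.

## 2. Diagnoses and Consequences

The definitions in this section are those of Darwiche (1998). There are two disjoint sets of atoms, the *assumables* $\mathbf{A}$ and the *non-assumables* $\mathbf{P}$. An *instantiation* of a set of atoms is a conjunction with one literal for each of them. We write $\gamma_{\mathbf{X}}$ for the projection of an instantiation $\gamma$ on atoms $\mathbf{X}$.

**Definition 1 (Structured System Description)** *A structured system description (SSD) consists of a directed acyclic graph over $\mathbf{P}$ and a set of sentences $\Delta_O$ for each node $O$. The nodes are called components. The ports of $O$ are $O$ and its parents. Each $\Delta_O$ mentions only assumables and ports of $O$, and is consistent with every instantiation of the assumables and the parents of $O$. No assumable occurs in two of the sets $\Delta_O$. Their union is denoted by $\Delta$.*

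**Definition 2 (Diagnosis and Consequence)** *An observation $\phi$ is an instantiation of some $\mathbf{E}\subseteq\mathbf{P}$. A diagnosis is an instantiation of $\mathbf{A}$ consistent with $\Delta\cup\{\phi\}$. The consequence of $\phi$ is the strongest sentence over $\mathbf{A}$ entailed by $\Delta\cup\{\phi\}$.*

A sentence over $\mathbf{A}$ is entailed by $\Delta\cup\{\phi\}$ exactly when every diagnosis satisfies it. The models of the consequence are therefore the diagnoses.

**Definition 3 (Decomposable NNF)** *An NNF is a rooted directed acyclic graph of literals, and-nodes and or-nodes. An and-node without children is true, and an or-node without children is false. The NNF is decomposable if no two children of an and-node mention a common atom.*

For an instantiation $\gamma$ of the ports of $O$, the *component consequence* $K_O(\gamma)$ is the consequence of $\gamma$ with respect to $\Delta_O$ alone. Since $\gamma$ fixes every non-assumable in $\Delta_O$, it is equivalent to $\Delta_O$ with the values of $\gamma$ substituted. As in the original theorem, these sentences are part of the input. They are stored in arrays, as decomposable NNFs over the assumables of $\Delta_O$. If $\gamma$ also instantiates other atoms, $K_O(\gamma)$ ignores them.

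A *row* of $\mathbf{X}\subseteq\mathbf{P}$ is an instantiation of $\mathbf{X}$ consistent with $\phi$, so $\mathbf{X}$ has $2^{|\mathbf{X}\setminus\mathbf{E}|}$ rows. The definition of a diagnosis now reads:

$$
\alpha \text{ is a diagnosis}\iff \text{for some row } \omega \text{ of } \mathbf{P},\ \ \alpha\models K_O(\omega)\text{ for all } O. \tag{1}
$$

## 3. Computing Consequences from a Jointree

**Definition 4 (Jointree)** *A jointree is a tree whose nodes, called cliques, are nonempty subsets of $\mathbf{P}$. Each component is assigned to one clique that contains its ports. The cliques containing any given atom must form a connected subtree.*

Choose any clique $R$ as the root. Let $S_C$ be the intersection of clique $C$ with its parent, and let $S_R=\emptyset$. For each clique $C$ and each row $\sigma$ of $S_C$, create one or-node

$$
N_C(\sigma)\;=\;\bigvee_{\substack{\gamma \text{ a row of } C\\ \text{extending }\sigma}}\ \Bigl(\ \bigwedge_{O\text{ assigned to }C}K_O(\gamma)\ \wedge \bigwedge_{D\text{ a child of }C}N_D(\gamma)\Bigr). \tag{2}
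$$

Here $N_D(\gamma)$ abbreviates $N_D(\gamma_{S_D})$. Each conjunct is an arc to an existing node, and nothing is copied. The root clique has a single or-node, which we call $N$.

Let $d_C$ be one plus the number of children of $C$ plus the number of components assigned to $C$.

**Theorem 1 (Main Theorem)** *Suppose we are given an SSD, an observation $\phi$ of atoms $\mathbf{E}$, a jointree, and the component consequences in decomposable NNF. Then:*

1. *$N$ is equivalent to the consequence of $\phi$.*
2. *$N$ is a decomposable NNF.*
3. *$N$ has at most $\sum_C d_C\,2^{|C\setminus\mathbf{E}|}$ arcs beyond the component consequences, and can be built in $O(\sum_C d_C\,|C|\,2^{|C\setminus\mathbf{E}|})$ time and space.*

For an illustration, take the two-gate circuit of Darwiche (1998, Figure 2). An inverter $X$ has input $I$ and output $U$. An and-gate $Y$ has inputs $I,J$ and output $V$. We observe $U\wedge V$, and use the root $\{I,U\}$ with one child $D=\{I,J,V\}$. Omitting the inputs, whose descriptions are empty, Equation 2 gives

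$$
N_D(I)=\mathit{true}\vee\neg okY,\qquad N_D(\neg I)=\neg okY\vee\neg okY,
$$

$$
N=(\neg okX\wedge N_D(I))\vee(\mathit{true}\wedge N_D(\neg I))\equiv\neg okX\vee\neg okY.
$$

The original algorithm (Darwiche, 1998, Figure 8) builds the nodes of Equation 2 on demand, each once, with an extra and-node grouping the $K_O(\gamma)$. Theorem 1 therefore applies to that algorithm too, up to a constant factor in Part 3. Parts 1 and 2 are its soundness and decomposability theorems.

## 4. The Complexity of the Construction

### 4.1 Recovering the Original Bounds

The proof of Theorem 11 in Darwiche (1998) assumes a constant number of neighbors and components per clique. This says that $d_C=O(1)$, and Part 3 then gives the bound of that theorem:

$$
O\Bigl(\sum_C |C|\,2^{|C\setminus\mathbf{E}|}\Bigr). \tag{3}
$$

The bounds in terms of width need no such assumption.

**Corollary 1** *In Theorem 1, suppose there are $n$ components and $m$ cliques, each with at most $f$ atoms. Then $N$ can be built in $O((m+n)f2^f)$ time and space. If the system structure has no undirected cycles and each component has at most $f$ ports, there is such a jointree with $m=n$. For fixed $f$, the cost is then linear in $n$.*

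### 4.2 The Effect of Many Neighbors

The assumption on neighbors appears in the original proof but not in the original statement. One may ask whether a better argument, or a better algorithm, could do without it. None can.

**Theorem 2** *For every prime $q\ge3$ there are an SSD, an observation and a jointree with the following properties. Every component consequence is a literal or true, and $\sum_C|C|\,2^{|C\setminus\mathbf{E}|}=O(q^2\,2^{q^2})$. Yet every decomposable NNF for the consequence has $\Omega(q^3\,2^{q^2})$ arcs.*

Thus Bound 3 is false for unrestricted jointrees. On these systems, the arc count of Theorem 1 is optimal up to a constant factor.

## 5. Listing Minimal Diagnoses

We now turn to the second stage of diagnosis, using the cost functions of Darwiche (1998).

**Definition 5 (Cost Function)** *Costs form a commutative monoid $(\Sigma,\oplus,0)$ with two properties. For all $a,b$ there is a unique $c$ such that $a\oplus c=b$ or $b\oplus c=a$. Also, $a\oplus b=0$ only if $a=b=0$. A cost function $\mathcal F$ gives a cost to each literal over $\mathbf{A}$, so that each atom has a literal of cost $0$. The cost of an instantiation is the sum over its literals. We write $a\le b$ if $a\oplus c=b$ for some $c$.*

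Uniqueness gives cancellation. The relation $\le$ is plainly reflexive, transitive and total. It is antisymmetric because $a\oplus x\oplus y=a$ forces $x\oplus y=0$, hence $x=y=0$. Its least element is $0$, and by cancellation $a<b$ implies $a\oplus c<b\oplus c$.

The *minimal diagnoses* are the cheapest models of the consequence $\tau$. If $\tau$ has a model, we list them by calling LIST(*true*):

LIST($\beta$)

1. Find a cheapest model $\alpha$ of $\tau\wedge\beta$.
2. Among the cheapest models of $\tau\wedge\beta$, find one, $\alpha'$, that agrees with $\alpha$ on the fewest atoms.
3. If $\alpha'=\alpha$, output $\alpha$. Otherwise, pick an atom $X$ on which they differ, and call LIST($\beta\wedge X$) and LIST($\beta\wedge\neg X$).

Steps 1 and 2 are both instances of a standard computation, which is essentially the cost propagation of Darwiche (1998). We count adding or comparing two costs as one step.

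**Lemma 1** *Let literal costs lie in a totally ordered commutative monoid, where $0$ is least and addition preserves $\le$. Suppose each atom has a literal of cost $0$. Let $\tau$ be a decomposable NNF over $\mathbf{A}$ with $s$ nodes and arcs, and let $\beta$ instantiate some assumables. In $O(s+|\mathbf{A}|)$ time one can find a cheapest model of $\tau\wedge\beta$, or report that there is none.*

**Theorem 3** *Let $\tau$ be a decomposable NNF over $\mathbf{A}$ with $s$ nodes and arcs. Under a cost function as in Definition 5, its $M$ cheapest models can be listed without repetition in $O((M+1)(s+|\mathbf{A}|))$ time.*

The original extraction theorems (Darwiche, 1998, Theorems 13 and 14) instantiate the atoms that occur in $\tau$, and have a bound of $O(M^2s)$. In that setting $|\mathbf{A}|\le s$, so Theorem 3 replaces the quadratic dependence on $M$ by a linear one.

## 6. Conclusion and Related Work

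We have derived the jointree theorem directly from the definition of a diagnosis. The connectedness condition on jointrees is used once, for equivalence. The condition that components share no assumables is used once, for decomposability. Besides the original proof, we know of three routes to a result of this kind:

- **Compiling and then forgetting.** Darwiche (2001) compiles a theory along a binary decomposition tree. Capelli and Mengel (2018, Appendix A) use a tree decomposition with introduce, forget and join nodes. To obtain a consequence in either way, one converts the jointree, proves what each interior node computes, and then proves that non-assumables can be forgotten. Our proof has none of these steps.

- **Variable elimination.** Eliminating variables from tables of symbolic entries produces a circuit (Darwiche, 2000; Fargier & Marquis, 2007). The proof needs operations on tables, a law for moving a sum past a product, and an invariant on the remaining tables. The cost of the elimination must also be related to the given cliques. Our proof never transforms an expression, so it needs no such law or invariant.

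- **Embedded arithmetic circuits.** The closest work is that of Park and Darwiche (2002), who show that the circuit embedded in a jointree computes the network polynomial. Part 1 of Theorem 1 is the Boolean counterpart of their result. An identity of polynomials must account for every instantiation exactly once, and must then be transferred to sentences. For diagnosis, one witness in each direction suffices.

The saving over the original proof is large. Over the last two routes, which are already short, it is modest and consists of the steps just named.

The secondary results also borrow known ideas. Splitting on an atom where two good solutions differ goes back at least to Hamacher and Queyranne (1985). Amarilli, Bourhis, Capelli, and Monet (2023) list models in order of cost, with nearly linear delay, when the decomposable NNF is smooth, a condition that Theorem 3 does not need. The exchange of subtrees in the proof of Theorem 2 is a standard lower-bound method (Jerrum & Snir, 1982; Bova, Capelli, Mengel, & Slivovsky, 2016).

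## Appendix A. Proofs

### Proof of Theorem 1

1. *Equivalence.* Fix an instantiation $\alpha$ of $\mathbf{A}$, and call a node true if $\alpha$ satisfies it.

   Suppose $\alpha$ is a diagnosis, and take $\omega$ as in (1). Going up from the leaves, each $N_C(\omega)$ is true, because its disjunct for $\gamma=\omega_C$ is true. Hence $N$ is true.

   Suppose $N$ is true, and pick a true disjunct of $N$, with row $\gamma_R$. Going down, once a true disjunct with row $\gamma_C$ is picked at $C$, the node $N_D(\gamma_C)$ is true for each child $D$. Pick a true disjunct of it, with row $\gamma_D$. Rows picked at adjacent cliques agree on their common atoms. The cliques containing an atom are connected, so they all give it the same value. The picked rows are therefore projections of one row $\omega$ of $\mathbf{P}$. Each $K_O(\omega)$ is a conjunct of a picked disjunct, so $\alpha$ is a diagnosis by (1).

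2. *Decomposability.* A node $N_D(\cdot)$ mentions only assumables of components assigned to $D$ or below. Distinct conjuncts in (2) thus draw on disjoint sets of components, and so share no atoms.

3. *Complexity.* Each row $\gamma$ of $C$ contributes one and-node, one arc into it from $N_C(\gamma)$, and $d_C-1$ arcs out of it. Process children before parents, and store the nodes $N_C(\cdot)$ in an array indexed by the rows of $S_C$. Each arc is then found by projecting $\gamma$, in $O(|C|)$ time. The sets $S_C$ take $O(\sum_C|C|)$ time to find, by marking the atoms of each clique and scanning its children. $\square$

### Proof of Corollary 1

We have $\sum_C d_C=m+(m-1)+n$, which gives the first claim.

For the second, make the ports of each component a clique, and assign the component to it. Join two cliques when their components are joined by an arc, and connect the resulting forest into a tree arbitrarily. An atom occurs only in its own clique and in those of its children in the system structure. These cliques form a star, so the tree is a jointree. $\square$

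### Proof of Lemma 1

Replace the atoms of $\beta$ by their values. This preserves decomposability and removes the same summand from the cost of every candidate. We may therefore assume that $\beta$ is *true*.

Define the *terms* of a node as follows. A literal is its own only term. A term of an or-node is a term of one of its children. A term of an and-node is a conjunction of one term from each child. Every node is equivalent to the disjunction of its terms.

By decomposability, terms conjoined at an and-node have no atoms in common. So every term is consistent, and costs add. One upward pass now finds the least cost of a term of each node, using sums at and-nodes, minima at or-nodes, and $\infty$ for a node without terms.

If the root has cost $\infty$, there is no model. Otherwise, descend from the root along all arcs of and-nodes and one cheapest arc of each or-node, visiting each node at most once. The literals reached form a cheapest term. Completing it with literals of cost $0$ gives a model of the same cost. No model is cheaper, since every model contains a term. $\square$

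### Proof of Theorem 2

**The system.** Let $\mathbf{X}$ be a set of $k=q^2$ inputs with empty descriptions, identified with the points of $\mathbb F_q^2$. There are $m=q^3$ polynomials $p$ of degree at most two over $\mathbb F_q$. For each of them, let $\mathbf{I}_p$ be $\mathbf{X}$ minus the graph of $p$. Two such graphs meet in at most two points, so any two of the sets $\mathbf{I}_p$ cover all but at most two inputs.

For each $p$, add a component $Y_p$ with parents $\mathbf{I}_p$. Its description has one sentence $\sigma\wedge Y_p\supset a_{p,\sigma}$ for each instantiation $\sigma$ of $\mathbf{I}_p$, where the $a_{p,\sigma}$ are distinct assumables. Setting $Y_p$ to false satisfies these sentences, so we have an SSD. Each component consequence is a literal or true.

Let the observation be that all $Y_p$ are true. For an instantiation $x$ of $\mathbf{X}$, let $t_x$ be the set of $m$ assumables $a_{p,\sigma}$ with $\sigma=x_{\mathbf{I}_p}$. By (1), the consequence is $\bigvee_x\bigwedge t_x$.

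Take the jointree with root $\mathbf{X}$ and leaves $\mathbf{I}_p\cup\{Y_p\}$, assigning the inputs to the root. Then

$$
\sum_C|C|\,2^{|C\setminus\mathbf{E}|}\le k2^k+mk2^{k-q}=O(k2^k).
$$

Theorem 1 gives at most $(1+m+k)2^k+2m2^{k-q}=O(m2^k)$ arcs.

**The lower bound.** Let $\tau$ be a decomposable NNF for the consequence. At the price of a constant factor in size, let its and-nodes have at most two children. We use terms as in the proof of Lemma 1. A term of $\tau$ is satisfied by making only its positive literals true. Its set of positive literals therefore contains some $t_z$, and has at least $m$ elements.

For each $x$, the instantiation that makes only $t_x$ true satisfies some term, whose positive literals must then be exactly $t_x$. Fix a tree deriving this term, with one child at each or-node and all children at each and-node. The tree has $m$ positive leaves. It therefore has $m-1$ branching nodes with positive leaves under both children. These are distinct nodes of $\tau$, by acyclicity and decomposability. At most two of them lie above more than $m-2$ positive leaves. Say that $x$ *uses* the others.

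Suppose $x$ and $y$ both use a node $\mu$, with positive leaves $U\subseteq t_x$ and $V\subseteq t_y$ below it. Exchanging the two subtrees at $\mu$ gives terms with positive literals $(t_x\setminus U)\cup V$ and $(t_y\setminus V)\cup U$. Both sets have at least $m$ elements. Hence $|U|=|V|$, and the first set equals some $t_z$. Since $t_z$ has one assumable per polynomial, $V$ involves the same polynomials as $U$.

Choose two polynomials $p_1,p_2$ involved in $U$, and two others $p_3,p_4$ not involved in $U$. Then $z$ agrees with $y$ on $\mathbf{I}_{p_1}\cup\mathbf{I}_{p_2}$, and with $x$ on $\mathbf{I}_{p_3}\cup\mathbf{I}_{p_4}$. So $y$ agrees with $x$ outside a set of at most four inputs that depends only on $x$ and $\mu$. It follows that at most $16$ instantiations use $\mu$.

Each of the $2^k$ instantiations uses at least $m-3$ nodes. Hence $\tau$ has at least $(m-3)2^k/16$ nodes, and $\Omega(q^3\,2^{q^2})$ arcs. $\square$

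### Proof of Theorem 3

Lemma 1 decides whether $\tau$ has a model, and performs Step 1.

For Step 2, use costs in $\Sigma\times\mathbb Z$, ordered lexicographically. Addition preserves this order because $\oplus$ preserves strict inequalities. For each atom, choose a literal $l$ with $\mathcal F(l)=0$, taking the one not in $\alpha$ if both qualify. Give $l$ the cost $(0,0)$. Give its complement $\bar l$ the cost $(\mathcal F(\bar l),1)$ if $\bar l$ is in $\alpha$, and $(\mathcal F(\bar l),-1)$ otherwise.

All these costs are at least $(0,0)$, so Lemma 1 applies to the monoid of such pairs. The cost of an instantiation now has its old cost as first coordinate. The second coordinate is its number of agreements with $\alpha$, minus a constant. Lemma 1 therefore performs Step 2 as well.

In every call of LIST, some cheapest model of $\tau$ extends $\beta$. This holds initially, and $\alpha$ and $\alpha'$ witness it for the two recursive calls. The cheapest models of $\tau\wedge\beta$ are thus the cheapest models of $\tau$ that extend $\beta$. If there is only one, the call outputs it. Otherwise $\alpha'\ne\alpha$, and the call splits them into two nonempty parts.

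Each cheapest model is therefore output once, and there are $2M-1$ calls when $M\ge1$. Each call takes $O(s+|\mathbf{A}|)$ time. $\square$
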